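# LOCAL PRICE METHODS FOR NETWORK FLOW IN TIME NEARLY LINEAR IN THE PRICE RANGE

Claude

*Autonomous unpublished manuscript*

We consider the task performed by the ε-relaxation method on a network with integer data when each price may rise by at most $K$ steps. The task is to find an integer flow and prices that satisfy ε-complementary slackness, with surpluses left only at prices that have reached their ceilings and deficits only at prices that have not moved. We give a deterministic method that does this in $O(KL^5)$ rounds of $O(L)$-bit messages between adjacent nodes. Here $L$ is logarithmic in the size of the network, the capacities, the supplies and $K$. The nodes need distinct identifiers and must know $K$ and $L$. Every distributed method needs $\Omega(K)$ rounds, and ε-relaxation itself can need $\Omega(NK)$ on $N$ nodes. Up to polylogarithmic factors, we obtain blocking flows in acyclic networks of depth $h$ in $h$ rounds, $(1-\delta)$-optimal bipartite assignments with positive integer benefits in $1/\delta$ rounds, and locally optimal balancing of integer loads at most $H$ in $H$ rounds.

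*Key words:* Network flows, ε-complementary slackness, distributed algorithms, acceleration, complexity.

## 1. Introduction

Bertsekas and Eckstein [5] studied network flow algorithms in which each node is a processor that sees only its own arcs and the prices of its neighbors. Their ε-relaxation method raises prices in multiples of ε. If no price takes more than $K$ such steps, their analysis gives a serial running time of $O(N^2K)$, where $N$ is the number of nodes. These methods were designed for massive parallelism, but Sections 7 and 8 of [5] leave open whether they can deliver it. The obstacle is that very few nodes may have work to do at any one time.

The most one could hope for is that all prices take their $K$ steps concurrently, so that the time is proportional to $K$ however large the network may be. We show that, for integer data, this can be achieved up to logarithmic factors. The price rule has to be changed, but the computation remains local and the output meets exactly the conditions that ε-relaxation guarantees. In particular, the flow is integer and ε-complementary slackness holds on every arc.

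The result is strongest when $K$ is much smaller than $N$. This is how such methods are often used today, in auctions for approximate assignment and in push-relabel computations of bounded height. As far as we know, all earlier bounds for this task that use short messages and depend only polylogarithmically on $N$ are at least quadratic in $K$. Our logarithmic factors are large, and we make no claim about serial complexity or practical speed.

Section 2 states the problem, the main result and the lower bound, and reviews earlier work. Section 3 describes the method, and Section 4 analyzes it. Section 5 treats maximum flow and load balancing. Section 6 adds scaling, for the assignment and minimum-cost flow problems. Section 7 discusses asynchronous operation, and Section 8 gives conclusions.

## 2. History and overview

Consider a directed graph with $N$ nodes and $A$ arcs. Parallel arcs are allowed, but loops are not. Arc $(i,j)$ has a cost $a_{ij}$ and flow bounds $b_{ij}\le c_{ij}$, and node $i$ has a supply $s_i$. All data are integers, and $U\ge1$ bounds the absolute values of the flow bounds and supplies. A *flow* is a vector $f$ with $b\le f\le c$. The *surplus* of node $i$ is

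$$g_i=s_i+\sum_{(j,i)}f_{ji}-\sum_{(i,j)}f_{ij},$$

and $f$ is *feasible* if every surplus is zero.

Let $p$ be a vector of node prices. If $f_{ij}<c_{ij}$, arc $(i,j)$ gives a *residual arc* from $i$ to $j$, with capacity $c_{ij}-f_{ij}$ and reduced cost $a_{ij}+p_j-p_i$. If $f_{ij}>b_{ij}$, it gives a residual arc from $j$ to $i$, with capacity $f_{ij}-b_{ij}$ and the opposite reduced cost. We write $w_e$ and $r_e$ for the capacity and reduced cost of a residual arc $e$, and put $r_e^+=\max\{r_e,0\}$.

The *violation* of an arc is the least $\tau\ge0$ such that its residual arcs have reduced cost at least $-\tau$. The pair $(f,p)$ satisfies *ε-complementary slackness* (ε-CS) if no violation exceeds ε.

### *The price-bounded problem*

In [5], costs and prices are multiples of ε. We choose units so that $\varepsilon=1$, and we absorb the initial prices into the costs. Let $K\ge1$ be an integer, and give each node an integer *ceiling* $u_i\in[0,K]$.

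**Problem (PB).** Find an integer flow $f$ and integer prices $0\le p_i\le u_i$ that satisfy 1-CS and

$$g_i>0\ \Rightarrow\ p_i=u_i,\qquad g_i<0\ \Rightarrow\ p_i=0. \tag{1}$$

We do not assume that a feasible flow exists, or that the supplies sum to zero. The ε-relaxation method solves (PB) if it starts from $p=0$ and stops raising each price at its ceiling.

Our model of computation is the usual synchronous one. Let

$$L=\lceil\log_2(1000(N+A)UK)\rceil; \tag{2}$$

any larger integer serves as well. Each node has a distinct $O(L)$-bit identifier. It knows $K$, $L$, its supply, its ceiling and the data of its incident arcs. In one *round* it may send $O(L)$ bits along each incident arc, whatever the arc's direction. It must output its price and the flows on its arcs. For simple graphs with $U$ and $K$ polynomial in $N$, this is the CONGEST model.

**Proposition 1.** *In this model, (PB) can be solved deterministically in $O(KL^5)$ rounds.*

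The computation in a round is polynomial in $L$ for each node and arc. The method therefore also runs in time $KL^{O(1)}$ on a parallel random-access machine with $N+A$ processors.

### *Limits on speed*

The following is the argument of [5, Lemma 5], adapted to ceilings.

**Lemma 1.** *Suppose there is a feasible flow $f^0$ all of whose simple residual paths have reduced cost at least $-\beta$ at zero prices. If all ceilings equal $K\ge\beta+N$, then the flow in every solution of (PB) is feasible.*

**Proof.** Let $(f,p)$ be a solution with $f$ infeasible. Decompose $f^0-f$ into paths and cycles. This gives a simple residual path of $f$, from a node with positive surplus to one with negative surplus, whose reverse is residual for $f^0$. Its reduced cost at zero prices is at most $\beta$. By (1), its reduced cost at $p$ is at most $\beta-K\le-N$. It has fewer than $N$ arcs, so 1-CS fails. □

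**Proposition 2.** *For $K\ge4$, any distributed algorithm that solves (PB) with probability greater than $1/2$ needs at least $\lfloor K/2\rfloor-1$ rounds in the worst case, even with messages of unlimited length.*

**Proof.** Take a directed path on $K$ nodes, with zero costs, flow bounds $[0,1]$ and ceilings $K$. In one instance all supplies are zero. In another, the first node has supply $1$ and the last has supply $-1$. By Lemma 1, every arc must carry flow $0$ in the first instance and flow $1$ in the second. Node number $\lfloor K/2\rfloor$ cannot distinguish the instances in fewer than $\lfloor K/2\rfloor-1$ rounds. □

The ε-relaxation method can be much slower. Take a star with zero costs, flow bounds $[-2,2]$, ceilings $K$ and a single unit of supply, and start from zero flow. No arc ever reaches a bound, so adjacent prices differ by at most $1$, and an iteration raises a price by at most $2$. Only one node has positive surplus at any time, and every price must reach $K-2$. At least $N(K-2)/2$ iterations are therefore performed one after another.

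### *Parallel and bounded-height methods*

Goldberg and Tarjan [16] gave a parallel scaling method whose time per scale is roughly $N^2$. Push-relabel with a small ceiling $h$ was later used by Henzinger, Rao and Wang [20] and by Saranurak and Wang [23] to find sparse cuts. The parallel version of Chen, Meierhans, Probst Gutenberg and Saranurak [7] has depth proportional to $h^2$, apart from logarithms and a factor depending on the capacities and sinks. Blocking flows in networks of depth $h$ can be found in time polynomial in $h$ [8, 17], and approximately blocking flows in depth roughly $h^2$ [18].

For bipartite matching within a factor $1-\delta$, auctions use about $1/\delta^2$ bidding rounds [3, 10]. The distributed method of Ahmadi, Kuhn and Oshman [1] has the same dependence on $\delta$. Locally optimal load balancing was introduced by Feuilloley, Hirvonen and Suomela [13], who proved a lower bound linear in the largest load. Brandt et al. [6] find stable orientations in $O(\Delta^4)$ rounds, where $\Delta$ is the maximum degree. That bound does not involve $N$, so ours improves on it only when $\Delta$ exceeds a suitable power of $\log N$.

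### *Acceleration and rounding*

A dependence of $1/\delta$ is known for optimal transport and bipartite matching when global sums are available [2, 22]. These results use a regularizing function due to Sherman [24], and they bound the error in the objective value. Jambulapati, Jin, Sidford and Tian [21] showed that games over a box and a simplex, regularized by such a function, can be solved at an accelerated geometric rate. Their work is the closest to ours in technique. Our function (8) is Sherman's, with arc capacities in place of the simplex constraint. Our iteration is a form of the Bregman proximal point method [12].

We round flows one bit at a time along trails, as Cohen [8] does, and cut long trails into pieces, as in [14, 17]. Exact flows have also been obtained from repeated approximate solutions in the serial setting, recently in [19].

Three further facts make these tools sufficient for (PB). Each proximal step is a contraction in the maximum norm, so neighbors can compute it without global information. The flow moved by the regularized solution is bounded in terms of the *current* surplus, so one solution followed by local rounding halves that surplus. Finally, the loss of complementary slackness is small on *each* arc, so the process can be repeated until integrality forces exact termination.

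## 3. The method in detail

### *Normalization*

Replace any cost outside $[-K-2,K+2]$ by the nearer endpoint. This does not change the solutions of (PB), since 1-CS forces such an arc to the same flow bound in either case. Then multiply all costs and ceilings by $Q=4L^2$, and put

$$D=QK,\qquad \alpha=\frac1{16D^2},\qquad \lambda=\alpha D=\frac1{16D},\qquad \omega=2^{-L}.$$

Note that $L\ge10$ and $D\ge400$. Until the proof of Proposition 1, costs and ceilings are the multiplied ones. We seek an integer pair satisfying (1) and $Q$-CS.

For given prices, define $\phi_i(t)=0$ if $t>0$ and $p_i=u_i$, or if $t<0$ and $p_i=0$. Otherwise define $\phi_i(t)=|t|$. This function is 1-Lipschitz and is linear on each side of zero. The *active surplus* of $(f,p)$ is $\sum_i\phi_i(g_i)$. It vanishes exactly when (1) holds.

We start with $p=0$, with $f_{ij}=c_{ij}$ on arcs of negative cost, and with $f_{ij}=b_{ij}$ on the others. All violations are then zero. The method consists of $L$ *phases*. Each sends flow along residual arcs and changes the prices, subject to the following rule.

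**Lemma 2.** *Send flow $x_e\in[0,w_e]$ along each residual arc $e=(i,j)$, and add $\pi$ to the prices. Suppose that, for some $\sigma\ge0$,*

$$x_e>0\ \Rightarrow\ \pi_i-\pi_j\ge r_e^+,\qquad x_e<w_e\ \Rightarrow\ \pi_i-\pi_j\le r_e^++\sigma. \tag{3}$$

*Then no violation increases by more than $\sigma$.*

**Proof.** Let $e$ be a residual arc of the new flow. Either $e$ was residual before and $x_e<w_e$, or flow was sent along the reverse of $e$. In the first case its new reduced cost is at least $r_e-r_e^+-\sigma=\min\{r_e,0\}-\sigma$. In the second case the reverse of $e$ has nonpositive new reduced cost, so that of $e$ is nonnegative. □

### *Smoothed flows*

Fix the integer pair $(f,p)$ at the start of a phase. There are at most $2A$ residual arcs, and $1\le w_e\le2U$. The permitted price changes at node $i$ form the interval

$$I_i=[-p_i,\ u_i-p_i]\subseteq[-D,D],$$

which contains zero. Let $I=\prod_iI_i$, and let $[t]_i$ be the point of $I_i$ nearest to $t$.

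For a vector $x$ of residual flows, let $g_i(x)$ be the surplus of $i$ after $x$ is sent. For every $\pi$ we have

$$\sum_{e=(i,j)}(\pi_i-\pi_j)x_e=\pi\cdot(g(0)-g(x)). \tag{4}$$

Define the *throughput* of node $i$ by

$$W_i(x)=\omega+\sum_{e\text{ incident to }i}x_e.$$

For $q\in\mathbb R^N$, $\pi\in I$ and a residual arc $e=(i,j)$, put

$$t_e(q,\pi)=q_i-q_j-r_e^+-2L-\tfrac\alpha2(\pi_i^2+\pi_j^2),\qquad X_e(q,\pi)=\min\{w_e,\exp t_e(q,\pi)\}. \tag{5}$$

The quadratic term is at most $1/16$. The phase aims at a vector $\pi^*\in I$ such that

$$x^*=X(\pi^*,\pi^*),\qquad \pi_i^*=\left[\frac{g_i(x^*)}{\alpha W_i(x^*)}\right]_i\quad\text{for all }i. \tag{6}$$

Such a vector exists by Brouwer's theorem, and we fix one for the analysis.

### *The averaging iteration*

Each node stores a running average $q_i$ of its price changes and a running average $m_i$ of its surpluses. Given $(q,m)$ and a trial vector $\pi\in I$, define

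$$\begin{aligned}q^+&=(1-\lambda)q+\lambda\pi, & x&=X(q^+,\pi),\\ m^+&=(1-\lambda)m+\lambda g(x), & T_i(\pi)&=\left[\frac{m_i^+}{\alpha W_i(x)}\right]_i.\end{aligned} \tag{7}$$

An *averaging iteration* finds the vector $\pi$ with $T(\pi)=\pi$ and replaces $(q,m)$ by the corresponding $(q^+,m^+)$. Evaluating $T$ takes one round, since a node needs only the values $q_j$ and $\pi_j$ of its neighbors.

The average $m_i$ keeps a price in motion after the surplus that started it has passed to other nodes. Division by the throughput adjusts this effect to the amount of flow at each node.

### *The exact form of a phase*

*Step 1* (Find price changes): Starting from $q=m=0$, perform $O(DL)$ averaging iterations, as specified in Lemma 5. Let $\hat\pi$ be the last vector $\pi$ computed.

*Step 2* (Fix a fractional flow): For each residual arc, choose a nonnegative multiple $\hat x_e$ of $2^{-L}$ with

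$$X_e(\hat\pi,\hat\pi)-2\cdot2^{-L}\le\hat x_e\le X_e(\hat\pi,\hat\pi).$$

If $t_e(\hat\pi,\hat\pi)\ge L$, then $X_e=w_e$, and we choose $\hat x_e=w_e$.

*Step 3* (Update prices): Add to each $p_i$ the integer nearest to $\hat\pi_i$.

*Step 4* (Update flows): Round $\hat x$ to an integer vector by the procedure of Lemma 7, and send the result along the residual arcs.

## 4. Complexity analysis

### *Convergence of the averaging iteration*

**Lemma 3.** *For every $(q,m)$, the map $T:I\to I$ is a contraction with modulus $1/2$ in the maximum norm.*

**Proof.** Let $\xi_e=\ln x_e$. By (5) and (7), $\xi$ is a Lipschitz function of $\pi$ in the maximum norm, with constant $2\lambda+2\alpha D=4\alpha D$.

Now regard $z=m_i^+/(\alpha W_i)$ as a function of $\xi$. For $e$ incident to $i$,

$$\frac{\partial z}{\partial\xi_e}=\frac{x_e}{W_i}\left(\pm\frac\lambda\alpha-z\right),$$

and the other partial derivatives vanish. Wherever $z\in I_i$, their absolute values sum to at most $\lambda/\alpha+D=2D$. Wherever $z\notin I_i$, the function $[z]_i$ is locally constant. Integrating along line segments shows that $[z]_i$ is $2D$-Lipschitz in $\xi$. The product of the two constants is $8\alpha D^2=1/2$. □

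To follow the progress of successive iterations, define on the box $Z=\prod_e[0,w_e]\times I$ the function

$$\psi(x,\pi)=\sum_e x_e(\ln x_e-1+r_e^++2L)+\frac\alpha2\sum_iW_i(x)\pi_i^2, \tag{8}$$

with $0\ln0=0$. Put

$$\Theta_{q,m}(x,\pi)=\psi(x,\pi)-\sum_{e=(i,j)}(q_i-q_j)x_e-m\cdot\pi,$$

$$V(q,m)=\Theta_{q,m}(x^*,\pi^*)-\min_Z\Theta_{q,m}.$$

**Lemma 4.** *An exact averaging iteration from any $(q,m)$ satisfies*

$$\frac{\alpha\omega}2\|\pi-\pi^*\|_2^2\le V(q^+,m^+)\le(1-\lambda)V(q,m). \tag{9}$$

**Proof.** We first check that $\psi-\frac{\alpha\omega}2\|\pi\|_2^2$ is convex on $Z$. Apart from linear terms, it is a sum over residual arcs of $x_e\ln x_e+\frac\alpha2x_e(\pi_i^2+\pi_j^2)$. For $x_e>0$, the second derivative of this term in the direction $(v,s,t)$ is

$$\frac{v^2}{x_e}+2\alpha v(\pi_is+\pi_jt)+\alpha x_e(s^2+t^2).$$

This is nonnegative by the Cauchy–Schwarz inequality, because $\alpha(\pi_i^2+\pi_j^2)\le1$.

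Hence $\Theta_{q,m}$ is convex. Its first-order optimality conditions on $Z$ hold at any point with

$$x=X(q,\pi),\qquad \pi_i=[m_i/(\alpha W_i(x))]_i.$$

So the point $z=(x,\pi)$ produced by the iteration minimizes $\Theta_{q^+,m^+}$. Similarly, by (6), $z^*=(x^*,\pi^*)$ minimizes $\Theta_{\pi^*,g(x^*)}$. The first inequality of (9) follows from the optimality of $z$ and the convexity just proved.

Since $\Theta$ is affine in its subscripts,

$$V(q^+,m^+)=(1-\lambda)\big[\Theta_{q,m}(z^*)-\Theta_{q,m}(z)\big]+\lambda\big[\Theta_{\pi,g(x)}(z^*)-\Theta_{\pi,g(x)}(z)\big].$$

The first bracket is at most $V(q,m)$. The second equals

$$\Theta_{\pi^*,g(x^*)}(z^*)-\Theta_{\pi^*,g(x^*)}(z)+\sum_{e=(i,j)}(d_i-d_j)(x_e-x_e^*)+d\cdot(g(x)-g(x^*)),$$

where $d=\pi-\pi^*$. The last two terms cancel by (4). What remains is nonpositive by the optimality of $z^*$. □

**Lemma 5.** *Step 1 can be carried out in $O(DL^2)$ rounds, with numbers of $O(L)$ bits, so that $\hat\pi\in I$ and $\|\hat\pi-\pi^*\|_\infty\le2^{-L}$.*

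**Proof.** The quantities $N$, $A$, $D$, $1/\alpha$, $1/\omega$, $w_e$, $|r_e|$ and $|g_i(x)|$ are all at most $2^{O(L)}$. Hence $V(0,0)\le2^{O(L)}$, and $V$ is $2^{O(L)}$-Lipschitz in the maximum norm.

Let $\zeta=2^{-cL}$, where $c$ is a large absolute constant. In each iteration we compute $\pi$, $q^+$ and $m^+$ to within $\zeta$ of their exact values for the stored pair $(q,m)$. By Lemma 3, this takes $O(L)$ applications of $T$, starting from zero and keeping the iterates in $I$. Numbers of $O(L)$ bits suffice, for the following reasons. Errors in evaluating a contraction of modulus $1/2$ accumulate to at most twice their maximum. The denominators in (7) are at least $\alpha\omega$, and $q^+$ and $m^+$ are $2^{O(L)}$-Lipschitz in $\pi$. The stored averages remain bounded by $2^{O(L)}$, since rounding adds at most $\zeta/\lambda\le1$ to their magnitudes.

By Lemma 4, after $n$ iterations the stored pair satisfies

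$$V(q,m)\le2^{O(L)}\big((1-\lambda)^n+\zeta/\lambda\big),$$

where the implied constant does not depend on $c$. For a suitable $c$ and $n=O(DL)$, this is at most $\alpha\omega2^{-2L}/8$. By (9), the exact vector $\pi$ of the next iteration is within $2^{-L}/2$ of $\pi^*$. The computed one is therefore within $2^{-L}$. □

### *The volume bound*

For the next three lemmas, let $E\ge1$ be any upper bound on the active surplus at the start of the phase. The nodes do not need to know $E$. Let $\phi_i$ refer to the *new* prices, fixed in Step 3.

**Lemma 6.** *We have $\|x^*\|_1\le2DE/L$ and $\sum_i\phi_i(g_i(x^*))\le E/30$.*

**Proof.** A node that starts the phase at its ceiling has $\pi_i^*\le0$, and one that starts at price zero has $\pi_i^*\ge0$. Only active surplus can thus contribute positively to $\pi^*\cdot g(0)$, so $\pi^*\cdot g(0)\le DE$. Also, (6) gives $\pi_i^*g_i(x^*)\ge0$, since $0\in I_i$. By (4) and (5),

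$$DE\ge\sum_{e=(i,j)}(\pi_i^*-\pi_j^*)x_e^*\ge\sum_ex_e^*(2L+\ln x_e^*).$$

For $t>0$ we have $t(L+\ln t)\ge-\exp(-L)$. The last sum is therefore at least $L\|x^*\|_1-1$, which proves the first claim.

If $g_i(x^*)>\alpha DW_i(x^*)$, then $\pi_i^*$ is the upper endpoint of $I_i$. This endpoint is an integer, so by Lemma 5, Step 3 places $p_i$ at its ceiling. Then $\phi_i(g_i(x^*))=0$. The case $g_i(x^*)<-\alpha DW_i(x^*)$ is symmetric. Thus

$$\sum_i\phi_i(g_i(x^*))\le\alpha D\,(2\|x^*\|_1+N\omega)\le\frac E{4L}+\frac1{16D}\le\frac E{30}.\qquad □$$

### *Local rounding*

Our rounding does not preserve surpluses exactly. We charge its errors to the total flow, using the potential

$$\Psi(x)=\sum_i\phi_i(g_i(x))+\kappa\|x\|_1,\qquad\kappa=\frac L{20D}.$$

**Lemma 7.** *In $O(DL^2)$ rounds one can compute an integer vector $x$ with $\lfloor\hat x_e\rfloor\le x_e\le\lceil\hat x_e\rceil$ and $\Psi(x)\le2\Psi(\hat x)$.*

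**Proof.** Start with $x=\hat x$. For $\mu=2^{-L},\dots,1/2$ in turn, we change a vector of multiples of $\mu$ into a vector of multiples of $2\mu$.

Call a residual arc *odd* if $x_e/\mu$ is odd. There are at most $\|x\|_1/\mu$ odd arcs. Each node pairs its incident odd arcs, ignoring their directions and leaving at most one unpaired. This divides the odd arcs into open and closed trails. If node $i$ has an unpaired arc, then $g_i(x)$ is an odd multiple of $\mu$, because $g_i(0)$ is an integer. In that case $\phi_i$ is linear on $[g_i(x)-\mu,\ g_i(x)+\mu]$.

We divide the trails into *segments* of $O(D)$ arcs, so that each segment is a whole trail or has at least $80D$ arcs. This is done in stages. After stage $k$, every segment has fewer than $2^{k+1}$ arcs, and has at least $2^k$ unless it is a whole trail. At stage $0$ the segments are single arcs. For the next stage, find a maximal matching of adjacent segments along each trail. Merge the matched pairs, and attach each unmatched segment that is not a whole trail to an adjacent pair. Then cut the resulting groups into pieces with lengths in $[2^{k+1},2^{k+2})$.

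A maximal matching on paths and cycles with $O(L)$-bit identifiers can be found deterministically in $O(\log^*L)$ rounds of $O(L)$-bit messages [9, 15]. Each such round on segments takes $O(2^k)$ rounds in the network. No congestion arises, since an arc of the network underlies at most two residual arcs. Stopping at $k=\lceil\log_2(80D)\rceil$, we use $O(DL)$ rounds in all.

Now push $\mu$ units along each segment in one of its two directions, adding $\mu$ on arcs traversed forward and subtracting $\mu$ on the others. Every $x_e$ becomes a multiple of $2\mu$ and stays between $\lfloor\hat x_e\rfloor$ and $\lceil\hat x_e\rceil$. Surpluses change only at unpaired ends and at the places where trails were cut.

To choose the direction of a segment, consider its effect on $\kappa\|x\|_1$ together with its effect on $\phi_i$ at its unpaired ends. By the linearity noted above, the two directions have opposite effects. Choose one whose effect is nonpositive; this takes $O(D)$ rounds. Each node has at most one unpaired end, so these effects add. Each cut end then increases $\Psi$ by at most $\mu$. At most $\|x\|_1/(80D\mu)$ segments have cut ends, so the total increase is at most

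$$\frac{2\|x\|_1}{80D}=\frac{\kappa\|x\|_1}{2L}\le\frac{\Psi(x)}{2L}.$$

Over the $L$ values of $\mu$, the potential grows by a factor of at most $(1+1/(2L))^L<2$. □

### *Progress in a phase*

**Lemma 8.** *A phase takes $O(DL^2)$ rounds. It keeps $f$ and $p$ integer and within their bounds, increases no violation by more than $4L$, and leaves active surplus at most $E/2$.*

**Proof.** The running time, integrality and bounds follow from Lemmas 5 and 7.

Let $x$ be the rounded flow, and let $e=(i,j)$. If $x_e>0$, then $\hat x_e\ge2^{-L}$, so $t_e(\hat\pi,\hat\pi)\ge-L$ and $\hat\pi_i-\hat\pi_j\ge r_e^++L$. If $x_e<w_e$, then $\hat x_e<w_e$, so $t_e(\hat\pi,\hat\pi)<L$ and $\hat\pi_i-\hat\pi_j\le r_e^++3L+1$. Rounding the prices changes each difference by at most $1$. Thus (3) holds with $\sigma=4L$, and Lemma 2 applies.

By Lemma 5, $t_e(\hat\pi,\hat\pi)$ and $t_e(\pi^*,\pi^*)$ differ by at most $3\cdot2^{-L}$. The function $t\mapsto\min\{w_e,\exp t\}$ is $2U$-Lipschitz. Hence, by (2),

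$$\|\hat x-x^*\|_1\le2A(6U+2)2^{-L}\le\frac1{50}.$$

Lemma 6 and $E\ge1$ now give

$$\Psi(\hat x)\le\Psi(x^*)+\frac{2+\kappa}{50}\le\frac E{30}+\frac E{10}+\frac{3E}{50}\le\frac E5.$$

The new active surplus is at most $\Psi(x)\le2E/5$. □

**Proof of Proposition 1.** The initial active surplus is at most $(N+2A)U\le2^{L-1}$. Apply Lemma 8 to phase $k$ with $E=2^{L-k}$. After $L$ phases the active surplus is an integer no larger than $1/2$, so (1) holds. No violation exceeds $4L^2=Q$.

Return to the original units by replacing $p_i$ with $\lfloor p_i/Q\rfloor$. This preserves (1). Each $Q$-CS inequality has the form $p_i\le p_j+Q(a+1)$, where $a$ is an integer. It implies $\lfloor p_i/Q\rfloor\le\lfloor p_j/Q\rfloor+a+1$, which is the corresponding 1-CS inequality. The total number of rounds is $O(DL^3)=O(KL^5)$. □

## 5. Maximum flow and load balancing

A solution of (PB) may leave surplus at a node that had none initially. A small toll on each residual arc prevents this. From here on, $L$ denotes the quantity (2) for the instance of (PB) being solved, or an upper bound on it known to the nodes. In every application it is logarithmic in the size of the network, the flow data and the stated parameters.

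**Lemma 9** (Correction step). *Let $f$ be an integer flow, $p$ a rational price vector and $\eta>0$ a rational number. Suppose that all nodes know $\eta$ and the reduced costs of their arcs. In $O(KL^5)$ rounds one can compute an integer flow $f'$, with surpluses $g'$, and prices $p+\eta\pi$, with $\pi\in\{0,\dots,K\}^N$, such that:*

(a) *flow is sent along a residual arc $(i,j)$ only if $\pi_i>\pi_j$ and its new reduced cost is negative;*

(b) *no violation increases by more than $4\eta$;*

(c) *if $g_i'>0$, then $\pi_i=K$ and $g_i'\le g_i$; if $g_i'<0$, then $\pi_i=0$ and $g_i'\ge g_i$.*

**Proof.** Solve (PB) on the residual arcs, with flow bounds $[0,w_e]$, costs $\lceil r_e^+/\eta\rceil+2$, supplies $g_i$ and ceilings $K$. The solution $(x,\pi)$ satisfies

$$x_e>0\ \Rightarrow\ \eta(\pi_i-\pi_j)\ge r_e^++\eta,\qquad x_e<w_e\ \Rightarrow\ \eta(\pi_i-\pi_j)\le r_e^++4\eta.$$

This gives (a), and Lemma 2 gives (b). By (a), a node with $\pi_i=K$ receives no flow, and a node with $\pi_i=0$ sends none. Together with (1), this gives (c). □

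### *Short augmenting paths*

**Proposition 3.** *Given a directed network with nonnegative integer capacities, disjoint sets of sources and sinks, and an integer $h\ge1$, one can compute in $O(hL^5)$ rounds an integer flow from the sources to the sinks that has no augmenting path of at most $h$ arcs. The arcs carrying flow form an acyclic graph of depth at most $4h+1$. If the network itself is acyclic and has depth at most $h$, the flow is blocking.*

**Proof.** Use zero costs and zero lower bounds. Give each source a supply exceeding its total outgoing capacity, each sink a demand exceeding its total incoming capacity, and every other node zero supply. Apply Lemma 9 with $f=0$, $p=0$, $\eta=1$ and $K=4h+1$.

By (c), sources have price $K$, sinks have price $0$, and flow is conserved elsewhere. By (b), the price drops by at most $4$ along a residual arc, so every augmenting path has more than $h$ arcs. By (a), it drops by at least $1$ along every arc carrying flow. In an acyclic network of depth at most $h$, every source-to-sink path must therefore contain a saturated arc. □

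### *Locally optimal loads*

**Proposition 4.** *Let each node hold an integer load in $[0,H]$, where $H\ge1$ is an integer, and let arc $(i,j)$ allow the transfer of between $0$ and $c_{ij}$ units. In $O(HL^5)$ rounds one can compute integer transfers whose resulting loads $\ell_i$ lie in $[0,H]$ and satisfy $\ell_i\le\ell_j+1$ for every residual arc $(i,j)$.*

**Proof.** Give each arc cost $2$. Give each node $i$ the ceiling $6H+2$ and a supply equal to its initial load. Node $i$ also simulates an auxiliary node with ceiling and supply zero. It is joined to this node by $H$ outgoing arcs with flow bounds $[0,1]$ and costs $6,12,\dots,6H$. Solve (PB).

Flow moves only toward strictly lower prices. An original node at its ceiling receives nothing and, by 1-CS, fills all $H$ auxiliary arcs, so its surplus is not positive. An original node at price zero sends nothing, so its surplus is not negative. By (1), all original nodes have zero surplus. Thus $\ell_i$ is the number of full auxiliary arcs at $i$.

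Suppose $\ell_i\ge\ell_j+2$. Some full auxiliary arc at $i$ has cost at least $6\ell_i$, and some empty one at $j$ has cost at most $6(\ell_j+1)$. Then 1-CS gives $p_i-p_j\ge4$. But $p_i-p_j\le3$ on every residual arc between original nodes. □

With capacity $NH+1$ in both directions on every edge, no arc saturates, because the flow is acyclic and the total load is at most $NH$. Adjacent loads then differ by at most one, which is the problem of [13].

For stable orientations [6], orient the edges arbitrarily and take the indegrees as loads. An edge pointing into $i$ may transfer one unit away from $i$ by being reversed. In $O(\Delta L^5)$ rounds we obtain an orientation in which the indegree at the head of each edge exceeds that at its tail by at most one.

## 6. Scaling procedures

### *The assignment problem*

Consider a bipartite graph of persons and objects. Edge $(i,j)$ has an integer benefit $v_{ij}\in[1,C]$ and an integer capacity $c_{ij}$, and node $i$ has an integer capacity $n_i$. An *assignment* is an integer vector $0\le f\le c$ whose sum at each node $i$ is at most $n_i$. We wish to maximize $v\cdot f$. Unit capacities give maximum weight bipartite matching. We use the scaling scheme of Duan and Pettie [11], with a single correction step in place of each scale.

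**Proposition 5.** *For $0<\delta<1$, an assignment with at least $1-\delta$ times the maximum benefit can be computed deterministically in $O(\delta^{-1}L^5\log(2C))$ rounds, if the nodes know $C$ and $\delta$.*

**Proof.** Direct each edge from its person to its object, with cost $-v_{ij}$. Give person $i$ the supply $n_i$ and object $j$ the supply $-n_j$. Write $y_i=-p_i$ for persons and $y_j=p_j$ for objects, so that the reduced cost of $(i,j)$ is $y_i+y_j-v_{ij}$. Let $K=\lceil32/\delta\rceil$.

A number $\theta$ runs through the values $2^{\lceil\log_2C\rceil},\dots,4,2,1,0$. We maintain three conditions:

(i) $f$ is an assignment;

(ii) $y_i\ge\theta$ at every node, with equality at nodes with unused capacity;

(iii) every edge with $v_{ij}\le\theta$ has zero flow and zero violation.

They hold at the start, with $f=0$ and all $y_i=\theta$. To pass from $\theta$ to the next value $\theta'$, apply Lemma 9 with $\eta=2(\theta-\theta')/K$, and then subtract $\theta-\theta'$ from every price.

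By Lemma 9(c), persons keep nonnegative surplus and objects keep nonpositive surplus, so (i) is preserved. Every $y_i$ decreases by at most $\theta-\theta'$. A node that still has unused capacity had it before, and its $y_i$ decreases by exactly this amount. Thus (ii) is preserved. An edge with $v_{ij}\le\theta'$ has new reduced cost at least $2\theta'-v_{ij}>0$. By Lemma 9(a) it receives no flow, so (iii) is preserved.

The smallest value of $\theta$ with $\theta\ge v_{ij}$ is less than $2v_{ij}$. Each later step adds at most $8(\theta-\theta')/K$ to the violation of $(i,j)$. Its final violation is therefore at most $16v_{ij}/K\le\delta v_{ij}/2$.

At the end, $y\ge0$, and $y$ vanishes at nodes with unused capacity. Put $v_{ij}'=y_i+y_j$ on edges with positive violation, and $v_{ij}'=v_{ij}$ on the others. By linear programming duality, $f$ is optimal for the benefits $v'$. Since $|v_{ij}'-v_{ij}|\le\delta v_{ij}/2$, its true benefit is at least $(1-\delta/2)/(1+\delta/2)\ge1-\delta$ times the maximum. □

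As in an auction, the result comes with prices. They support the assignment up to a relative error of $\delta/2$ on each edge.

### *Minimum-cost flow*

The exact problem is the case in which $K$ has order $N$.

**Proposition 6.** *A feasible minimum-cost flow problem with integer data and costs of absolute value at most $C\ge1$ can be solved deterministically in $O(NL^5\log(2NC))$ rounds, if the nodes know $N$ and $C$.*

**Proof.** We use cost scaling as in [5, Section 5]. Take the costs $\lfloor(N+1)a_{ij}/2^k\rfloor$ for $k=\lceil\log_2((N+1)C)\rceil,\dots,0$. At the first scale, any feasible flow satisfies 1-CS with zero prices. At each later scale, the previous flow satisfies 3-CS with the doubled previous prices. Absorb these prices into the costs and solve (PB) with all ceilings equal to $4N$. Lemma 1, with $\beta=3N$, shows that the resulting flow is feasible.

The last flow satisfies $1/(N+1)$-CS for the original costs. Every simple residual cycle therefore has integer cost greater than $-1$, so the flow is optimal. □

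For comparison, de Vos [25] gives a randomized bound of $N^{1/2+o(1)}(\sqrt N+d)$ rounds for polynomially bounded data, where $d$ is the diameter of the network.

## 7. Asynchronous implementation

In the model of [5, Section 7], messages may be lost, reordered or arbitrarily delayed. Our method runs in that model with the simplest synchronizer of Awerbuch [4]. A node that has completed $t$ rounds keeps sending its messages for rounds $t$ and $t+1$, labeled with their round numbers. It completes round $t+1$ when it holds the messages for that round from all its neighbors.

The counters of adjacent nodes differ by at most one. A node with the smallest counter is therefore always being sent the messages it needs. Call a time interval a *period* if every node receives from each neighbor a message generated within the interval, and afterwards has a chance to compute. The smallest counter increases in every period, so (PB) is solved within $O(KL^5)$ periods. Unlike the asynchronous method of [5], this implementation makes a node wait for its slowest neighbor.

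## 8. Conclusions

Up to logarithmic factors, the worst-case distributed complexity of the task performed by ε-relaxation is the number of steps that a single price may take. The sequential behavior described in [5] comes from the rule for changing prices. It is not forced by locality, by integrality, or by the requirement of ε-complementary slackness on every arc.

Several questions remain. The factor $L^5$ can probably be reduced. We do not know whether the dependence on $N$ can be removed altogether in networks of bounded degree while keeping a nearly linear dependence on $K$. It is also open whether the same speed is possible when no node ever waits for another. Finally, bounded-height flow is a main subroutine in distributed expander decomposition [7], and we have not examined how much of our improvement carries over to that problem.
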